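\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{L}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MMBI}{\textsc{MMBI}}
\newcommand{\MCBRL}{\textsc{MCBRL}}
\newcommand{\MSAP}{\textsc{MSAP}}

\title{Which aggregates of posterior samples explore?\\
A regret characterisation for episodic\\ Bayesian reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which aggregates of posterior samples explore?}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A common way to make Bayesian reinforcement learning robust is to draw $n$ models from the posterior and follow the policy with the best aggregate value, such as the mean, the worst case or a quantile. We characterise the worst-case Bayesian regret of every such method whose aggregate is monotone and commutes with positive affine changes of utility. The aggregate may be redrawn at random in each episode. We assume a correct prior, exact posterior samples, and finite episodic MDPs whose kernels are affine in $d$ parameters, which includes all tabular MDPs.

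Let $\varphi(x)$ be the probability that the aggregate gives a score of at least $1-x$ to some utility vector with a single one and $n-1$ zeros. The regret over $T$ episodes is at most
\[
\Phi(T)=\int_0^1\min\bigl\{T,\sqrt{T/\varphi(x)}\bigr\}\,dx
\]
times a polynomial in $n$, $d$, the horizon and $\log T$. It is $\Omega(\Phi(T)/\log T)$ on a two-stage problem with $d=O(\log nT)$. Hence, among non-random aggregates, the only symmetric one that learns in polynomial time is the maximum, and the only concave ones use a single sample. Averaging two samples fails, but averaging two or three with uniformly random weights attains the rate $\sqrt T$. For fixed $d$ and horizon at least two, we also find the exact regret exponent of every non-random aggregate that needs two or more samples to agree.
\end{abstract}

\section{Setting}
\label{sec:setting}

An agent acts for $T$ episodes, each of $H$ stages, in an unknown Markov decision process (MDP). The states form finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, and each state outside the last layer has finitely many actions. A state-action pair $z=(s,a)$ produces an \emph{outcome} $y=(r,s')$ from a finite set, where $r\ge0$ is a reward and $s'$ lies in the next layer. Along any sequence of consecutive outcomes, the rewards sum to at most $1$.

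The outcome has law $P_\theta(\cdot\mid z)$. The parameter $\theta$ lies in a compact convex set $\Theta\subset\R^d$, and $\theta\mapsto P_\theta(y\mid z)$ is affine. This covers all tabular MDPs on given spaces, with one parameter per free probability. It also covers linear mixture MDPs and any finite set of $d+1$ MDPs. Layers may share parameters, so stationary dynamics and discounting within an episode are allowed.

We write $\Pi$ for the set of deterministic memoryless policies. The value functions of $\pi\in\Pi$ in the MDP $\theta$ are $V_\theta^\pi(s)$ and $Q_\theta^\pi(s,a)$. We set $V^\pi_\theta=V^\pi_\theta(s_1)$ and $V^*_\theta=\max_\pi V^\pi_\theta$. Our main upper bounds do not depend on the numbers of states and actions, so the state may record the whole history of the episode.

\subsection{Aggregates and Bayesian regret}

A \emph{problem} is a family as above together with a prior $\xi$ on $\Theta$. The true parameter $\theta^*$ is drawn once from $\xi$, and $\xi_t$ denotes the posterior before episode $t$. An agent that follows $\pi_t$ in episode $t$ has Bayesian regret
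\[
\Reg_T=\E\sum_{t=1}^T\bigl(V^*_{\theta^*}-V^{\pi_t}_{\theta^*}\bigr).
\]
Our agents score a policy by combining its values in $n$ sampled MDPs.

\begin{definition}[Aggregate]
An \emph{aggregate} is a function $F:\R^n\to\R$ that is non-decreasing in each coordinate and satisfies $F(\alpha v+c\one)=\alpha F(v)+c$ for all $\alpha\ge0$ and $c\in\R$. A \emph{rule} is a probability distribution over aggregates.
\end{definition}

Examples are weighted means, the minimum, the maximum, quantiles, the conditional value at risk (CVaR), and convex combinations of these. This class of functionals is standard in decision theory~\cite{gmm}.

Every aggregate satisfies $\min_i v_i\le F(v)\le\max_i v_i$. Let $\one_J$ be the indicator vector of $J\subset\{1,\dots,n\}$, and let $w\ge0$. The definition gives
\begin{align}
v\ge u\one-w(\one-\one_J)&\ \Longrightarrow\ F(v)\ge u-w\bigl(1-F(\one_J)\bigr),\label{eq:up}\\
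v\le u\one-w(\one-\one_J)&\ \Longrightarrow\ F(v)\le u-w\bigl(1-F(\one_J)\bigr).\label{eq:down}
\end{align}

\begin{definition}[Deficit and quorum]
The \emph{deficit} and the \emph{quorum} of $F$ are
\[
\delta(F)=1-\max_jF(\one_{\{j\}}),\qquad m(F)=\min\{|J|:F(\one_J)=1\}.
\]
For a rule, we set $\varphi(x)=\Pr(\delta(F)\le x)$ and, with $1/0=\infty$,
\[
\Phi(T)=\int_0^1\min\Bigl\{T,\sqrt{T/\varphi(x)}\Bigr\}\,dx\ \ge\sqrt T .
\]
\end{definition}

The deficit is the penalty for a policy that only one sample supports. The quorum is the least number of samples whose support is decisive. Throughout, $\ell=\ln(3ndHT)$, and $c_0,c_1,c_2$ are absolute constants.

\subsection{Related work and main contribution}

Strens~\cite{strens} proposed to follow the optimal policy of one posterior sample. This method has $\sqrt T$ Bayesian regret, with polynomial dependence on the problem size~\cite{psrl,rvr,eluder,goo}. Optimistic methods merge several samples and also have polynomial guarantees~\cite{boss,agrawal}.

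Dimitrakakis~\cite{dimitrakakis} suggested a conservative alternative, \MCBRL{}, which plans for the mean of $n$ samples by a backwards induction called \MMBI{}. Its performance on the Chain task improved with $n$, but no regret bound was given. Planning for the mean or the CVaR of a set of models is now widespread~\cite{pets,epopt}, and its ability to explore has been questioned~\cite{curi}.

The closest analyses that we know concern particular rules. Pant et al.~\cite{pant} give regret upper bounds for averaged Gaussian samples in multi-armed bandits. Jin et al.~\cite{jin} mix single-sample and greedy play in the same setting. Wang and Zhou~\cite{wang} obtain sublinear regret for a sampled CVaR operator that is nested in the Bellman equation. It is also known that bandit algorithms which underestimate their uncertainty can have polynomial or linear regret~\cite{phan,fan}. We know of no earlier result that says which aggregates explore, or at what rate.

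We answer this question for all rules, in the setting above. The answer depends on the rule only through the distribution of its deficit.
\begin{itemize}
\item On every problem, $\Reg_T\le c_1nd^{3/2}H^3\ell^3\,\Phi(T)$ (Theorem~\ref{thm:upper}).
\item On some problem with $H=2$, two actions, known transitions, an independent prior and $d=O(\log nT)$, we have $\Reg_T\ge\Phi(T)/(64(1+\ln T))$ (Theorem~\ref{thm:lower}).
\end{itemize}
In particular, a non-random aggregate learns in polynomial time if and only if it is never below the value of one designated sample (Corollary~\ref{cor:dichotomy}). This excludes the mean, the minimum and the CVaR of two or more samples. Randomising the aggregate removes the obstacle. The rate $\sqrt T$ is attained, with polynomial constants, exactly when $\varphi(x)$ is at least of order $x^2$, up to logarithms.

The excluded aggregates still learn when the dimension is fixed. For a non-random aggregate with quorum $m\ge2$ and for $H\ge2$, the worst-case regret is $T^{1-1/\beta}$ up to logarithms and factors independent of $T$, where
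\begin{equation}
\label{eq:beta}
\beta=\max\{m,\ (m-1)d/2\}
\end{equation}
(Theorems~\ref{thm:dim} and~\ref{thm:dimlower}). For instance, planning for the \emph{worse} of two samples attains $\sqrt T$ exactly when $d\le4$.

For weighted means, these results hold both for exact maximisation, which is NP-hard~\cite{steimle}, and for the polynomial-time heuristic \MMBI{}.

We use confidence widths as Russo and Van Roy do~\cite{rvr}. However, their regret decomposition needs the played policy to be distributed like the optimal one, which fails here. We replace it by a decomposition over layers of policies of equal width (Lemma~\ref{lem:layers}). Sorting by width recalls the method of Auer~\cite{auer}, but here it is used only in the analysis.

\section{MSAP: Multi-Sample Aggregated Planning}
\label{sec:msap}

Algorithm~\ref{alg:msap} is the method that we analyse. With equal weights and the \MMBI{} planner, it is the episodic form of \MCBRL{}.

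\begin{algorithm}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Draw $F$ from the rule and $\theta_1,\dots,\theta_n$ from $\xi_t$, all independently.
\State Compute $\pi_t$ with the planner, follow it for one episode, and update $\xi_t$.
\EndFor
\end{algorithmic}
\caption{\MSAP{}: Multi-Sample Aggregated Planning}
\label{alg:msap}
\end{algorithm}

The \emph{exact} planner returns a maximiser of $F(V^\pi_{\theta_1},\dots,V^\pi_{\theta_n})$ over $\Pi$. When $F(v)=\sum_ip_iv_i$ is a weighted mean, we also allow \MMBI{}~\cite{dimitrakakis}. This planner works from the last layer to the first and chooses
\[
\pi(s)\in\arg\max_a\sum_ip_iQ^\pi_{\theta_i}(s,a).
\]
Ties are broken by any fixed measurable method. Unless we say otherwise, our statements hold for both planners.

For the upper bounds we may assume that $\Theta$ has non-empty interior, by passing to its affine hull. If $\Theta$ is a single point, there is no regret. Let $\|v\|_z$ be the seminorm for which $\|\theta-\theta'\|_z$ is the total variation distance between $P_\theta(\cdot\mid z)$ and $P_{\theta'}(\cdot\mid z)$. For a compact set $C\subset\Theta$, define the \emph{widths}
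\[
\omega(z)=\max_{\theta,\theta'\in C}\|\theta-\theta'\|_z\le1,\qquad
W(\pi)=\max_{\theta\in C}\E_{\theta,\pi}\sum_{h=1}^H\omega(z_h)\le H .
\]
Coupling two episodes stage by stage shows that their laws satisfy
\begin{equation}
\label{eq:sim}
\mathrm{TV}(\Pr_{\theta,\pi},\Pr_{\theta',\pi})\le\E_{\theta,\pi}\sum_h\|\theta-\theta'\|_{z_h}.
\end{equation}
In particular, $|V^\pi_\theta-V^\pi_{\theta'}|\le W(\pi)$ for $\theta,\theta'\in C$.

Let $\Ball$ be the Euclidean unit ball. We use John's theorem~\cite{john} in two forms. First, a convex body in $\R^d$ has an affine image between $\Ball$ and $d\Ball$. Second, a seminorm on $\R^d$ admits a positive semidefinite matrix $G$ with $v^\top Gv\le\|v\|^2\le d\,v^\top Gv$.

The first lemma says that no agent can play wide policies often. Its proof combines the standard Hellinger bound for maximum likelihood~\cite{zhang} with the elliptical potential argument~\cite{oful}.

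\begin{lemma}
\label{lem:conf}
For any agent, there are convex bodies $C_t\subset\Theta$, determined by the first $t-1$ episodes, whose widths $\omega_t,W_t$ satisfy
\[
\Pr(\theta^*\notin C_t)\le\frac1{nT},\qquad
\sum_{t=1}^T\E\,W_t(\pi_t)^2\le\Inf:=c_0d^3H^4\ell^2 .
\]
\end{lemma}

\begin{proof}
Choose coordinates with $\Ball\subset\Theta\subset d\Ball$. Let $G_z$ be John's matrix for $\|\cdot\|_z$. Since $\|v\|_z\le1$ on $\Ball$, we have $G_z\preceq\mathrm{Id}$.

Put $\varepsilon=1/(2HT)$ and take an $\varepsilon$-net $\Net\subset\Theta$ with $|\Net|\le(5dHT)^d$. Let $L_t(\theta)$ be the likelihood of the outcomes before episode $t$, and let $\hat\theta_t$ maximise it over $\Net$. The net contains a point $(1-\varepsilon)\theta^*+\varepsilon u$ with $u\in\Ball\subset\Theta$. By affinity,
\[
L_t(\hat\theta_t)\ge(1-\varepsilon)^{HT}L_t(\theta^*)\ge L_t(\theta^*)/2 .
\]

Any two distributions satisfy $\sum_y\sqrt{P(y)P'(y)}\le\sqrt{1-\mathrm{TV}^2}\le e^{-\mathrm{TV}^2/2}$. Hence, for fixed $\theta$ and given $\theta^*$, the variable
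\[
\sqrt{L_t(\theta)/L_t(\theta^*)}\,\exp\Bigl(\tfrac12\sum_z\|\theta-\theta^*\|_z^2\Bigr)
\]
has mean at most one. The sum runs over the pairs visited before episode $t$, with multiplicity. By Markov's inequality and a union bound over $\Net$, with probability at least $1-1/(nT)$,
\[
\sum_z\|\hat\theta_t-\theta^*\|_z^2\le2\ln(nT|\Net|)+\ln2 .
\]
Set $\Lambda_t=d^{-2}\mathrm{Id}+\sum_zG_z$ and $R=5+2\ln(nT|\Net|)=O(d\ell)$. The first claim then holds for
\[
C_t=\{\theta\in\Theta:(\theta-\hat\theta_t)^\top\Lambda_t(\theta-\hat\theta_t)\le R\}.
\]

For this set, $\omega_t(z)^2\le4dR\,\tr(\Lambda_t^{-1}G_z)$. Let $X_t\le H$ be the sum of $\omega_t$ over the pairs visited in episode $t$. Put $a_t=\tr(\Lambda_t^{-1}(\Lambda_{t+1}-\Lambda_t))$. By the Cauchy--Schwarz inequality,
\[
X_t^2\le(H^2+4dRH)\min\{1,a_t\}\le2(H^2+4dRH)\ln\frac{\det\Lambda_{t+1}}{\det\Lambda_t}.
\]
The logarithms sum to at most $d\ln(1+d^2HT)$, so $\sum_tX_t^2=O(d^3H^2\ell^2)$.

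If $\theta^*\in C_t$, then \eqref{eq:sim} and $X_t\le H$ give $W_t(\pi_t)\le(1+H)\E_{\theta^*,\pi_t}X_t$. Squaring and using Jensen's inequality bounds the contribution of this case by $O(d^3H^4\ell^2)$. The case $\theta^*\notin C_t$ contributes at most $H^2$ in total. \qed
\end{proof}

The next lemma contains all that we need from the planner. Write $\pi$ for its output and $Z=F(V^\pi_{\theta_1},\dots,V^\pi_{\theta_n})$ for the score of that output.

\begin{lemma}
\label{lem:planner}
Suppose that all the samples lie in $C$, and let $\pi'\in\Pi$.
\begin{enumerate}
\item[(i)] For every $j$, we have $Z\ge V^{\pi'}_{\theta_j}-\bigl(1-F(\one_{\{j\}})\bigr)W(\pi')$.
\item[(ii)] If $F(\one_J)=1$ and $\|\theta_i-\theta_j\|_z\le\varepsilon\,\omega(z)$ for all $i,j\in J$ and all $z$, then $Z\ge\min_{i\in J}V^{\pi'}_{\theta_i}-4H^2\varepsilon^2W(\pi')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the exact planner, $Z$ is at least the score of $\pi'$. Both claims then follow from \eqref{eq:up} and \eqref{eq:sim}. Now consider \MMBI{} with weights $p$.

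(i) Let $\bar V(s)=\sum_ip_iV^\pi_{\theta_i}(s)$, so that $Z=\bar V(s_1)$. For every $z=(s,a)$,
\begin{align*}
\bar V(s)&\ge\sum_ip_i\sum_yP_{\theta_i}(y\mid z)\bigl(r+V^\pi_{\theta_i}(s')\bigr)\\
&\ge\sum_yP_{\theta_j}(y\mid z)\bigl(r+\bar V(s')\bigr)-(1-p_j)\,\omega(z),
\end{align*}
because $r+V^\pi_{\theta_i}(s')\in[0,1]$. Iterating this along $\pi'$ in the MDP $\theta_j$ gives the claim.

(ii) The weights vanish outside $J$, so we let all indices range over $J$. For a path $(s_h,a_h)_h$, put
\[
\Gamma_i=\sum_h\bigl(Q^\pi_{\theta_i}(s_h,a_h)-V^\pi_{\theta_i}(s_h)\bigr),\qquad\bar\Gamma=\sum_ip_i\Gamma_i .
\]
Write $\E_i=\E_{\theta_i,\pi'}$. Telescoping gives $V^{\pi'}_{\theta_i}-V^\pi_{\theta_i}=\E_i\Gamma_i$, and the choice made by \MMBI{} gives $\bar\Gamma\le0$ on every path.

By the coupling behind \eqref{eq:sim}, the value functions of $\pi$ in two samples differ by at most $H\varepsilon$. Thus $|\Gamma_i-\bar\Gamma|\le2H^2\varepsilon$. Also by \eqref{eq:sim}, the path laws of $\pi'$ in two samples are within $\varepsilon W(\pi')$ in total variation. Fix $j\in J$. Since $\sum_ip_i(\Gamma_i-\bar\Gamma)=0$,
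\[
\sum_ip_i\E_i\Gamma_i\le\sum_ip_i(\E_i-\E_j)(\Gamma_i-\bar\Gamma)\le4H^2\varepsilon^2W(\pi').
\]
The left side equals $\sum_ip_iV^{\pi'}_{\theta_i}-Z$. \qed
\end{proof}

\subsection{Regret of an arbitrary rule}

We now relate the regret of an episode to the probability of playing a wide policy in it. Fix the history before episode $t$, and omit the index $t$ from $C$ and $W$. Call the episode \emph{good} if $\xi_t(C)\ge1-1/(4n)$. Define the \emph{baseline}
\[
b=\max\Bigl\{0,\ \max_\pi\bigl(\min_{\theta\in C}V^\pi_\theta-W(\pi)\bigr)\Bigr\}.
\]
By \eqref{eq:sim}, for all $\theta\in C$ and $\pi\in\Pi$,
\begin{equation}
\label{eq:base}
b\le V^*_\theta,\qquad V^\pi_\theta\le b+2W(\pi).
\end{equation}
Let $K=\lceil\log_2(4HT)\rceil\ge2$. For $0\le k\le K$, put
\[
w_k=H2^{-k},\qquad g_k(\theta)=\max\{V^\pi_\theta:W(\pi)\le w_k\},
\]
with $\max\emptyset=-\infty$. Note that $g_0(\theta)=V_\theta^*$. Given a gap $\Delta\in[1/T,1]$, we use the slowly decreasing thresholds
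\[
u_k=b+\Delta-\frac{k\Delta}{2K},\qquad A_k=\{\theta\in C:g_k(\theta)>u_k\}.
\]
By \eqref{eq:base}, $A_k$ is empty when $w_k\le\Delta/4$. In particular, $A_K=\emptyset$. We call layer $k$ \emph{active} if $w_k>\Delta/4$. For such a layer, set
\[
x_k=\frac{\Delta}{2Kw_k}\in(0,1),\qquad\text{so that}\qquad u_{k+1}=u_k-x_kw_k .
\]
Finally, for $k<K$ let $D_k=A_k\setminus A_{k+1}$ and
\[
\sigma_k=\xi_t(D_k)\,\mathbb{I}\bigl\{\xi_t(A_{k+1})<\tfrac1{4n}\bigr\},\qquad
q_k=\Pr\bigl(W(\pi_t)>w_{k+1}\mid\text{history}\bigr).
\]
We use two observations about these layers.
\begin{enumerate}
\item[(O1)] If all the samples lie in $C\setminus A_{k+1}$ and $Z>u_{k+1}$, then $W(\pi_t)>w_{k+1}$. Indeed, otherwise $Z\le\max_ig_{k+1}(\theta_i)\le u_{k+1}$.
\item[(O2)] In a good episode with $\sigma_k>0$, any given subset of the samples lies in $C\setminus A_{k+1}$ with probability at least $(1-\frac1{2n})^n\ge\frac12$.
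\end{enumerate}

\begin{lemma}
\label{lem:layers}
Let $m\ge2$, and let $\psi:(0,1]\to[0,1]$ be non-decreasing. Suppose that $q_k\ge\frac12\sigma_k^m\,\psi(x_k)$ in every good episode, for every $\Delta$ and every active layer. Then
\[
\Reg_T\le7+\sqrt{\Inf T}+8nHK^2\,T\int_0^1\min\Bigl\{1,\Bigl(\frac{8\Inf}{T\psi(x)}\Bigr)^{1/m}\Bigr\}dx .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conf} and Markov's inequality, an episode fails to be good with probability at most $4/T$. Each sample has the same conditional law as $\theta^*$. So the probability that $\theta^*$ or some sample lies outside $C$ is at most $2/T$. These events add at most $6$ to the regret.

Outside these events, Lemma~\ref{lem:planner}(i) and $Z\ge0$ give $Z\ge b$. Hence
\[
V^{\pi_t}_{\theta^*}\ge\max_iV^{\pi_t}_{\theta_i}-W(\pi_t)\ge b-W(\pi_t),
\]
and the regret of the episode is at most $V^*_{\theta^*}-b+W(\pi_t)$. The widths contribute at most $\sqrt{\Inf T}$ in total. The remaining term satisfies
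\[
\E\bigl[(V^*_{\theta^*}-b)\,\mathbb{I}\{\theta^*\in C\}\mid\text{history}\bigr]\le\frac1T+\int_{1/T}^1\xi_t(A_0)\,d\Delta .
\]

Put $\rho_k=\min\{\xi_t(A_k),1/(4n)\}$. If $\xi_t(A_{k+1})\ge1/(4n)$, then $\rho_k-\rho_{k+1}\le0$. Otherwise $\rho_k-\rho_{k+1}\le\xi_t(D_k)$. Since $\rho_K=0$,
\[
\xi_t(A_0)\le4n\rho_0\le4n\sum_{k<K}\sigma_k ,
\]
and only active layers contribute to the sum.

By Lemma~\ref{lem:conf} and Markov's inequality, the expectations of $q_k$ sum over the episodes to at most $4\Inf/w_k^2$. Write $B(x)=8\Inf/(T\psi(x))$. For an active layer, the hypothesis and Jensen's inequality give
\[
\frac1T\sum_t\E\bigl[\mathbb{I}\{\text{good}\}\,\sigma_k\bigr]\le\min\bigl\{1,(B(x_k)/w_k^2)^{1/m}\bigr\}.
\]
Integrate over the values of $\Delta$ for which layer $k$ is active, using $d\Delta=2Kw_k\,dx_k$. Since $m\ge2$ and $H\ge1$, both $w_k$ and $w_k^{1-2/m}$ are at most $H$. The integral is therefore at most $2KH\int_0^1\min\{1,B(x)^{1/m}\}\,dx$. Summing over the $K$ layers completes the proof. \qed
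\end{proof}

We can now bound the regret of every rule.

\begin{theorem}
\label{thm:upper}
For every rule and every problem, \MSAP{} satisfies
\[
\Reg_T\le c_1\,n\,d^{3/2}H^3\ell^3\,\Phi(T).
\]
\end{theorem}

\begin{proof}
Consider a good episode and an active layer with $\sigma_k>0$. Let $j$ be the first index that maximises $F(\one_{\{j\}})$. It depends on $F$ only. Consider the event that $\delta(F)\le x_k$, that $\theta_j\in D_k$, and that the other samples lie in $C\setminus A_{k+1}$. By independence and (O2), it has probability at least $\frac12\varphi(x_k)\sigma_k$.

On this event, some $\pi'$ has $W(\pi')\le w_k$ and $V^{\pi'}_{\theta_j}>u_k$. Lemma~\ref{lem:planner}(i) gives $Z>u_k-x_kw_k=u_{k+1}$, and (O1) gives $W(\pi_t)>w_{k+1}$. Thus
\[
q_k\ge\tfrac12\sigma_k\varphi(x_k)\ge\tfrac12\sigma_k^2\varphi(x_k).
\]
Lemma~\ref{lem:layers}, with $m=2$ and $\psi=\varphi$, yields
\[
\Reg_T\le7+\sqrt{\Inf T}+8nHK^2\sqrt{8\Inf}\,\Phi(T).
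\]
It remains to use $\Phi(T)\ge\sqrt T$ and $K=O(\ell)$. \qed
\end{proof}

\subsection{Regret in a fixed dimension}

Theorem~\ref{thm:upper} is vacuous for a non-random aggregate with positive deficit. Such an aggregate still explores when enough samples agree. To measure how often this happens, we split a layer into cells. The construction adapts Dudley's approximation of convex bodies~\cite{dudley} and uses Minty's parametrisation of a monotone graph~\cite{minty}.

\begin{lemma}
\label{lem:cells}
Let $0<\varepsilon\le1$. For $\theta\in D_k$, let $\pi_\theta$ be the first policy of width at most $w_k$ that attains $g_k(\theta)$. Then $D_k$ has a Borel partition into at most $(1+8d/\varepsilon)^d$ cells such that any $\theta,\theta'$ in the same cell satisfy
\[
V^{\pi_\theta}_{\theta'}\ge g_k(\theta')-2Hw_k\varepsilon^2,\qquad
\|\theta-\theta'\|_z\le\varepsilon\,\omega(z)\quad\text{for all }z .
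\]
\end{lemma}

\begin{proof}
Choose coordinates with $\Ball\subset C\subset d\Ball$. For a unit vector $v$, both $v$ and $-v$ lie in $C$. Hence
\begin{equation}
\label{eq:deriv}
\sum_y|\partial_vP_\theta(y\mid z)|=2\|v\|_z\le\omega(z)\le1 .
\end{equation}
The value $V^\pi_\theta$ is a sum over paths of the total reward times $\prod_hP_\theta(y_h\mid z_h)$, and each factor is affine in $\theta$. Differentiating one factor and using \eqref{eq:deriv} gives $|\partial_vV^\pi_\theta|\le W(\pi)$ on $C$. For the second derivative we differentiate two distinct factors. We bound the earlier one by $\omega(z_h)$ and the later one by $1$, which gives $|\partial^2_vV^\pi_\theta|\le2HW(\pi)$ on $C$.

Put $\lambda=2Hw_k$. Let $f(\theta)$ be the gradient of $V^{\pi_\theta}_{\cdot}$ at $\theta$, and let
\[
\zeta(\theta)=\theta+f(\theta)/(2\lambda)\in2d\Ball .
\]
For $\theta,\theta'\in D_k$, write $v=\theta'-\theta$ and $\zeta'=\zeta(\theta')-\zeta(\theta)$. The losses
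\[
e=g_k(\theta')-V^{\pi_\theta}_{\theta'},\qquad e'=g_k(\theta)-V^{\pi_{\theta'}}_\theta
\]
are non-negative. Taylor's theorem on the convex set $C$ gives
\[
e\le g_k(\theta')-g_k(\theta)-f(\theta)^\top v+\lambda|v|^2/2,
\]
and the symmetric bound holds for $e'$. Adding the two,
\[
0\le e+e'\le(f(\theta')-f(\theta))^\top v+\lambda|v|^2=\lambda\bigl(2\zeta'^\top v-|v|^2\bigr)\le\lambda|\zeta'|^2 .
\]
It follows that $e\le\lambda|\zeta'|^2$ and $|v|\le2|\zeta'|$. By \eqref{eq:deriv}, also $\|v\|_z\le|\zeta'|\,\omega(z)$.

Now partition $2d\Ball$ into at most $(1+8d/\varepsilon)^d$ Borel sets of diameter at most $\varepsilon$, and take their preimages under $\zeta$. \qed
\end{proof}

\begin{theorem}
\label{thm:dim}
Let $F$ be a non-random aggregate with quorum $m\ge2$, and let $\beta$ be given by \eqref{eq:beta}. On every problem, \MSAP{} satisfies
\[
\Reg_T\le c_2\,n\,d^{7/2}H^5\ell^4\,T^{1-1/\beta}.
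\]
With the exact planner, it also satisfies $\Reg_T\le c_2\,n\,d^{3/2}H^3\ell^3\,(|\Pi|T)^{1-1/m}$.
\end{theorem}

\begin{proof}
Fix $J$ with $|J|=m$ and $F(\one_J)=1$. Consider a good episode and an active layer with $\sigma_k>0$. Apply Lemma~\ref{lem:cells} with $\varepsilon=\sqrt{x_k}/(3H)$. This gives $M\le(25dH/\sqrt{x_k})^d$ cells.

Suppose that the samples indexed by $J$ lie in one cell, and that the others lie in $C\setminus A_{k+1}$. Apply Lemma~\ref{lem:planner}(ii) to $\pi'=\pi_{\theta_j}$, for some $j\in J$. It gives
\[
Z>u_k-2Hw_k\varepsilon^2-4H^2\varepsilon^2w_k\ge u_k-x_kw_k=u_{k+1}.
\]
By (O1), (O2) and H\"older's inequality,
\[
q_k\ge\tfrac12\sum_{\text{cells }E}\xi_t(E)^m\ge\tfrac12\sigma_k^mM^{1-m}.
\]
Lemma~\ref{lem:layers} therefore applies with $\psi(x)=(x/\kappa)^{(m-1)d/2}$, where $\kappa=(25dH)^2$. Since $\beta\ge m$ and $\beta\ge(m-1)d/2$, its integrand is at most
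\[
\min\bigl\{1,(8\Inf/T)^{1/\beta}\kappa/x\bigr\}.
\]
The integral is thus at most $1/T+(8\Inf/T)^{1/\beta}\kappa\ln T$. As $\beta\ge2$, the first bound follows.

For the second bound, partition $D_k$ by the value of $\pi_\theta$. If the samples indexed by $J$ share this policy, then \eqref{eq:up} shows that the exact planner has $Z>u_k$. The same argument applies with $M\le|\Pi|$ and $\psi=|\Pi|^{1-m}$. \qed
\end{proof}

\section{Lower bounds in reinforcement learning problems}
\label{sec:lower}

In each problem of this section, the agent first chooses whether to \emph{stay} or to \emph{go}. Staying pays a known reward and reveals nothing. Both planners go only if some policy that goes scores at least the reward for staying. The problems have at most two stages, and idle stages extend them to any $H\ge2$.

\begin{theorem}
\label{thm:lower}
Fix a rule, $T$ and $x\in(0,1]$, and let $d=\lceil128\ln(2n^2T)\rceil$. There is a problem with $d$ parameters, $H=2$, $O(d)$ states, two actions, known transitions and an independent prior, on which
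\begin{equation}
\label{eq:lower}
\Reg_T\ge\frac{x}{32}\min\Bigl\{T,\sqrt{T/\varphi(x)}\Bigr\}.
\end{equation}
For a suitable $x$, this gives $\Reg_T\ge\Phi(T)/(64(1+\ln T))$.
\end{theorem}

\begin{proof}
Let $w=\min\{1,(T\varphi(x))^{-1/2}\}$ and $u=(1+w)/2$. Take $\Theta=[-1,1]^d$, with the uniform prior on $\{\pm1\}^d$. Staying pays $u-wx/16$. Going leads to a uniformly random state $j\in\{1,\dots,d\}$. There, the action $a_j\in\{\pm1\}$ pays a Bernoulli reward with mean $(1+wa_j\theta_j)/2$.

For $\theta\in\{\pm1\}^d$, the policy that goes and plays $a=(a_j)_j$ has value $u-w\,\mathrm{dist}(a,\theta)/d$, where $\mathrm{dist}$ is the Hamming distance. The optimal value is $u$.

The posterior remains a product measure. Let $\mu_j$ be the posterior mean of $\theta_j$, and call $j$ \emph{open} if $|\mu_j|\le1/2$. Let $\tau$ be the first episode that starts with fewer than $d/2$ open coordinates.

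\emph{Before $\tau$, the agent rarely goes.} Two samples differ in an open coordinate with probability $(1-\mu_j^2)/2\ge3/8$. Their expected distance is thus at least $3d/16$. By Hoeffding's inequality, their distance is below $d/8$ with probability at most $e^{-d/128}$. So, with probability at least $1-1/(4T)$, all pairs of samples are at distance at least $d/8$.

In that case, each $a$ is at distance less than $d/16$ from at most one sample. By \eqref{eq:down}, its score is at most $u-w\delta(F)/16$. The agent therefore stays if $\delta(F)>x$. Its conditional probability of going is at most $\varphi(x)+1/(4T)$.

\emph{The time $\tau$ is usually late.} A visit to $j$ reveals a sign whose mean is $w\theta_j$. By Bayes' rule, the visit raises $\mu_j^2$ in expectation by
\[
\frac{w^2(1-\mu_j^2)^2}{1-w^2\mu_j^2}\le w^2,
\]
where the fraction is read as $0$ if $\mu_j^2=1$. At the start of episode $\min\{\tau,T\}$, we therefore have
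\[
\E\sum_j\mu_j^2\le w^2\bigl(T\varphi(x)+\tfrac14\bigr)\le\tfrac54 .
\]
At the start of episode $\tau$, the sum exceeds $d/8\ge11$. Hence $\Pr(\tau\le T)\le1/2$.

\emph{Every episode before $\tau$ has regret.} Staying costs $wx/16$. Going costs at least $w/8$ in conditional expectation, because $a_j$ is wrong with probability at least $1/4$ at each open coordinate. Thus $\Reg_T\ge Twx/32$, which is \eqref{eq:lower}.

Finally, let $S=\sup_xx\min\{T,\sqrt{T/\varphi(x)}\}$. Taking $x=1$ shows that $S\ge1$. Splitting the integral at $1/T$ gives $\Phi(T)\le1+S\ln T\le S(1+\ln T)$. Choose an $x$ that attains at least $S/2$. \qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine which rules are efficient. Fix $n$ and a rule. We say that the rule has \emph{polynomial rate} $\alpha$ if, for some constant $C$, all problems and all $T$,
\[
\Reg_T\le C\,(dH\ln(3T))^C\,T^\alpha .
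\]

\begin{corollary}
\label{cor:dichotomy}
\begin{enumerate}
\item[(i)] Let $c\ge2$. A rule has polynomial rate $1-1/c$ if and only if, for some constant $C'$ and all $x\in(0,1]$,
\[
\varphi(x)\ge\frac{x^c}{C'\ln^{C'}(3/x)} .
\]
\item[(ii)] A non-random aggregate has a polynomial rate below $1$ if and only if there is an index $j$ with $F(v)\ge v_j$ for all $v$. It then has polynomial rate $1/2$. Such an aggregate is the maximum if it is symmetric, and it equals $v_j$ if it is concave.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Suppose that the bound on $\varphi$ holds. For $x\ge1/T$, the integrand of $\Phi$ is then at most a power of $\ln(3T)$, times a constant, times
\[
\min\{T,\sqrt T x^{-c/2}\}\le T^{1-1/c}/x .
\]
Integrating and applying Theorem~\ref{thm:upper} gives the rate.

Conversely, suppose that the rate holds. By \eqref{eq:lower}, there is a constant $C_1$ such that, for all $x$ and $T$,
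\[
x\min\bigl\{T,\sqrt{T/\varphi(x)}\bigr\}\le C_1T^{1-1/c}\ln^{C_1}(3T).
\]
Take $T=\lceil x^{-c}(C_2\ln(3/x))^{C_2}\rceil$, with the constant $C_2$ so large that $xT$ exceeds the right side for all $x$. The second term must then attain the minimum. Hence $\varphi(x)\ge x^2T^{2/c-1}/(C_1^2\ln^{2C_1}(3T))$, which is a bound of the required form.

(ii) By \eqref{eq:up}, the stated condition is equivalent to $\delta(F)=0$. In that case $\Phi(T)=\sqrt T$. If instead $\delta(F)>0$, then \eqref{eq:lower} with $x=\delta(F)/2$ gives $\Reg_T\ge\delta(F)T/64$ on a problem with $d=O(\log T)$.

If $F$ is symmetric, then $F(v)\ge v_j$ holds for every $j$, so $F$ is the maximum. If $F$ is concave, then $v_j\le F(v)\le-F(-v)\le v_j$. \qed
\end{proof}

Table~\ref{tab:rules} evaluates $\Phi$ for some rules. For weights drawn from the symmetric Dirichlet distribution with parameter $\alpha$, as in the Bayesian bootstrap~\cite{rubin}, the variable $1-p_1$ has law $\mathrm{Beta}((n-1)\alpha,\alpha)$. This gives $\varphi(x)\asymp x^{(n-1)\alpha}$.

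In particular, \MCBRL{} with any $n\ge2$ can suffer linear regret for a number of episodes that is exponential in the number of states. If its weights are instead drawn uniformly from the simplex in each episode, it has polynomial rate $1/2$ for $n\le3$. For $n\ge4$, its best polynomial rate is $1-1/(n-1)$.

\begin{table}
\centering
\begin{tabular}{l|c|c|c}
Rule ($n\ge2$) & $\varphi(x)$, small $x$ & $\Phi(T)$ & Quorum\\
\hline
Single sample, or maximum & $1$ & $\sqrt T$ & $1$\\
Mean, minimum, or lower-tail CVaR & $0$ & $T$ & $n$\\
$k$-th largest value, $k\ge2$ & $0$ & $T$ & $k$\\
$\lambda\min+(1-\lambda)\max$, fixed $\lambda\in(0,1]$ & $0$ & $T$ & $n$\\
\hline
The same, $\lambda$ uniform on $[0,1]$ & $x$ & $\sqrt T$ & \\
Single sample w.p.\ $\epsilon$, else minimum & $\epsilon$ & $\min\{T,\sqrt{T/\epsilon}\}$ & \\
Dirichlet($\alpha$) weights & $\asymp x^{(n-1)\alpha}$ & $T^{1-1/\max\{2,(n-1)\alpha\}}$ &
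\end{tabular}
\caption{The order of $\Phi(T)$, up to logarithms and constants that may depend on $n$, $\alpha$ and the fixed $\lambda$. The quorum is listed for the non-random rules.}
\label{tab:rules}
\end{table}

It remains to show that the exponent in Theorem~\ref{thm:dim} is exact.

\begin{theorem}
\label{thm:dimlower}
Let $F$ be a non-random aggregate with quorum $m\ge2$, and let $\gamma=1-\max_{|J|<m}F(\one_J)>0$. For all $d\ge1$, $H\ge2$ and $T$, there is a problem on which
\[
\Reg_T\ge\frac{\gamma}{128\,d\,n^4}\,T^{1-1/\beta}.
\]
\end{theorem}

\begin{proof}
We give one problem for each term in \eqref{eq:beta}. In both, $\Theta=[0,1]^d$, and the posterior equals the prior until the agent first goes. So the event that the agent never goes is independent of $\theta^*$. We arrange that it has probability at least $1/2$.

\emph{The term $m$.} Going pays a Bernoulli reward whose mean is the first coordinate of $\theta$. Under the prior, this coordinate is $1$ with probability $\rho=(2T)^{-1/m}/n$, and $0$ otherwise. Staying pays $1-\gamma/2$. By \eqref{eq:down}, the agent goes only if the coordinate is $1$ in at least $m$ samples. Under the prior, this has probability at most $(n\rho)^m=1/(2T)$. Hence
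\[
\Reg_T\ge\tfrac12\,\rho\,T\gamma/2\ge\gamma\,T^{1-1/m}/(8n).
\]

\emph{The term $(m-1)d/2$.} Let $L=\lceil(2Tn^m)^{1/((m-1)d)}\rceil$, and take the uniform prior on the grid $\{1/L,\dots,1\}^d$. There is one way to go for each grid point $a$. At the first stage, an index $j$ is drawn uniformly from $\{1,\dots,d\}$, and then $X\sim\mathrm{Bernoulli}(\theta_j)$ is drawn. The next state is $(a,j,X)$. At the second stage, an independent $X'\sim\mathrm{Bernoulli}(\theta_j)$ is drawn, and the reward is
\[
\tfrac12\bigl(1-(X-a_j)(X'-a_j)\bigr)\in[0,1].
\]
Both kernels are affine in $\theta$. The value of $a$ is $\frac12(1-|\theta-a|^2/d)$. It equals $1/2$ at $\theta=a$, and it is at most $1/2-1/(2dL^2)$ at the other grid points.

Let staying pay $1/2-\gamma/(4dL^2)$. By \eqref{eq:down}, the agent goes only if $m$ samples coincide. Under the prior, this has probability at most $n^mL^{-(m-1)d}\le1/(2T)$. Hence $\Reg_T\ge\gamma T/(8dL^2)$. Since $L\le4n^2T^{1/((m-1)d)}$, the claim follows. \qed
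\end{proof}

\section{Discussion}

We have characterised the worst-case Bayesian regret of planning against an aggregate of posterior samples. With polynomial dependence on the problem size, the rate is determined by how often one sample can almost overrule the others. In a fixed dimension, the exponent of a non-random aggregate is determined by its quorum. Thus the improvement with $n$ that was observed for \MCBRL{} in~\cite{dimitrakakis} cannot hold uniformly over priors. On the other hand, random weights on two or three samples restore a polynomial $\sqrt T$ guarantee, and the planner need not change.

The results have some limits. They concern episodic problems, whereas \MCBRL{} was proposed for continuing ones. The lower bounds are worst-case statements, and their problems depend on $T$. The second problem of Theorem~\ref{thm:dimlower} also needs an action set that grows with $T$; for the exact planner, the second bound of Theorem~\ref{thm:dim} shows that many policies are necessary there. We have not optimised the polynomial factors, and sharper ones are known for a single sample in tabular MDPs~\cite{goo}.

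Our analysis does not cover aggregates with a built-in scale, such as the entropic risk. Nor does it cover planners that aggregate inside the Bellman equation, such as those of~\cite{boss,wang}. It would be interesting to know whether the deficit governs their regret as well, and to find the exact rate of a random rule in a fixed dimension.

\end{document}
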